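# A Trichotomy for the Lasserre Hierarchy in Temporal Reasoning

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every finite temporal constraint language we determine, up to a polylogarithmic factor, the level of the Lasserre (sum-of-squares) hierarchy that is needed to refute all unsatisfiable instances with $n$ variables. The hierarchy is taken in its formulation over the relative order of the variables. The level is constant if the constraint satisfaction problem can be solved by Datalog. It is between $\Omega(n^{1/3}/\log^5 n)$ and $O(n^{1/3})$ if the problem can be expressed in fixed-point logic but not in Datalog. It is $\Theta(n)$ in all other cases. The middle case contains the AND/OR precedence constraints. It has no counterpart over finite domains, where the level is always constant or linear.

**Keywords:** constraint satisfaction, temporal reasoning, Datalog, semidefinite programming, sums of squares, precedence constraints

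## 1 Introduction

A *temporal constraint language* is a set of relations with a first-order definition in $(\mathbb Q,<)$. The classical tractable examples are the point algebra and the Ord-Horn language of Nebel and Bürckert [18]. Both can be solved by establishing local consistency, and hence by Datalog programs.

Bodirsky and Kára [6] showed that local consistency does not explain all tractability in this area. They gave a polynomial-time algorithm for the *ll-closed* constraints, which contain Ord-Horn and the AND/OR precedence constraints from scheduling [16]. They also proved that no Datalog program solves the constraint satisfaction problem (CSP) for the single relation
$$R^{\min}=\{(x,y,z)\mid x>y\ \vee\ x>z\}.$$
They stressed that their algorithm is unlike those for finite domains, where the failure of Datalog is tied to linear equations. Later, all temporal CSPs were classified by computational complexity [7] and by expressibility in Datalog and fixed-point logic [8].

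The *Lasserre hierarchy* [13] strengthens local consistency by semidefinite programming. Its $d$-th level asks for probability distributions on the local solutions for all sets of $d$ variables. These distributions have to agree on common variables and have a positive semidefinite moment matrix. Over finite domains the additional power does not help to decide satisfiability. By results of Thapper and Živný [23] and of Atserias and Ochremiak [3], a finite-domain CSP is either solved by Datalog or requires a level that is linear in the number $n$ of variables. The proofs reduce from linear equations, so they say nothing about $R^{\min}$.

We show that this dichotomy fails for temporal reasoning, and we determine what replaces it. For a finite temporal constraint language, the required level is

- constant, if the CSP can be solved by Datalog;
- between $\Omega(n^{1/3}/\log^5n)$ and $O(n^{1/3})$, if it can be expressed in fixed-point logic but not in Datalog;
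- linear, otherwise.

So semidefinite programming distinguishes two reasons for the failure of Datalog. The one discovered in [6] has exponent $1/3$, and linear equations have exponent $1$. Throughout, a local solution is a weak linear order on a few variables, as in the pebble game of [6]. Relaxations that first replace $\mathbb Q$ by a finite sample whose size depends on $n$ behave differently (see [17]), and we make no claims about them.

The closest earlier result is due to Potechin [19], who studied the principle that every linear order on $n$ elements has a minimum. He proved that its sum-of-squares degree is $O(\sqrt n\log n)$ and $\Omega(n^{1/2-\varepsilon})$, for an encoding in which each constraint counts over all elements. As he points out, the upper bound carries over to the ordering principle on graphs, but the lower bound does not. An unsatisfiable set of AND/OR precedence constraints is essentially an ordering principle on a directed graph of bounded out-degree. Such principles can require linear degree in the polynomial calculus [10]. Our result shows that their worst-case exponent for sums of squares is $1/3$.

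Our upper bound combines Potechin's idea of applying polynomials to the rank of an element with a descent along the constraints. The resulting balance is the one known from randomized and quantum local search [2, 1]. The lower bound is the main technical contribution. We route paths through a long sequence of permutation networks and allow the number of unused paths to be formally negative. A suitable Markov chain then hides the negative numbers from all squares of low degree. The use of formal cardinalities goes back to Grigoriev [11].

## 2 Temporal Constraint Languages and the Lasserre Hierarchy

All constraint languages in this paper are finite. An instance $\Phi$ of CSP$(\Gamma)$ is a set of constraints with relations from $\Gamma$ on a set $V$ of variables. We write $V(\phi)$ for the set of variables of a constraint $\phi$, and $r$ for the largest arity in $\Gamma$. Constants in asymptotic notation may depend on $\Gamma$.

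We need three binary operations on $\mathbb Q$. The first is $\min$. The second is $\mathrm{mi}$, which maps $(x,y)$ to $\alpha_1(x)$ if $x=y$, to $\alpha_2(y)$ if $x>y$, and to $\alpha_3(x)$ if $x<y$. Here $\alpha_1(x)<\alpha_2(x)<\alpha_3(x)<\alpha_1(x')$ whenever $x<x'$. The third is $\mathrm{ll}$, about which we use only the following fact from [6]. A temporal relation is preserved by ll if and only if it can be defined by a conjunction of *ll-Horn clauses*, which are of the two types
$$(x_1=y_1\wedge\dots\wedge x_k=y_k)\rightarrow(z_0>z_1\vee\dots\vee z_0>z_l),$$
$$(x_1=y_1\wedge\dots\wedge x_k=y_k)\rightarrow(z_0>z_1\vee\dots\vee z_0>z_l\vee z_0=z_1=\dots=z_l).$$
The *dual* of an operation $f$ is $-f(-x,-y)$.

A language $\Gamma$ *pp-constructs* a language $\Gamma'$ if $\Gamma'$ is homomorphically equivalent to a structure on some power $\mathbb Q^p$ whose relations have primitive positive definitions over $\Gamma$ [4]. Let 1IN3 be the Boolean relation $\{(1,0,0),(0,1,0),(0,0,1)\}$, and let
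$$R^{\mathrm{mx}}=\{(x,y,z)\mid x=y<z\ \vee\ y=z<x\ \vee\ z=x<y\}.$$

**Theorem 1 (from [8], Theorems 1.2 and 1.3).** *Let $\Gamma$ be a finite temporal constraint language.*

1. *CSP$(\Gamma)$ can be solved by Datalog if and only if $\Gamma$ pp-constructs neither 1IN3 nor $R^{\min}$. This holds if and only if $\Gamma$ is preserved by a constant operation, or by both ll and its dual.*
2. *CSP$(\Gamma)$ can be expressed in fixed-point logic if and only if $\Gamma$ pp-constructs neither 1IN3 nor $R^{\mathrm{mx}}$. This holds if and only if $\Gamma$ is preserved by a constant operation, or by one of $\min$, mi, ll, and their duals.*

We now define the hierarchy. For $S\subseteq V$, an *$S$-function* is a real function on the assignments $V\to\mathbb Q$ that depends only on the weak linear order induced on $S$. We also use assignments with values in a finite set. An $S$-function is then a function that depends only on the values on $S$. An *event on $S$* is an $S$-function with values in $\{0,1\}$. We write $[\psi]$ for the indicator of a condition $\psi$, and $[N]$ for $\{1,\dots,N\}$ if $N$ is a number. Let $\mathcal P_k$ be the span of all $S$-functions with $|S|\le k$.

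**Definition 2.** A *pseudo-expectation of level $d$* is a linear map $E\colon\mathcal P_{2d}\to\mathbb R$ with $E[1]=1$ and $E[f^2]\ge0$ for all $f\in\mathcal P_d$. For $d\geq r$, it is a *pseudo-solution* of $\Phi$ if it vanishes on the event $[\neg\phi]$ for every $\phi\in\Phi$. We write $\lambda_\Gamma(n)$ for the least $d\ge r$ such that no unsatisfiable instance of CSP$(\Gamma)$ with at most $n$ variables has a pseudo-solution of level $d$.

The pseudo-solutions of level $d$ are the feasible points of a semidefinite program, the $d$-th level of the Lasserre hierarchy. On every set of at most $d$ variables, $E$ is a genuine probability distribution. Hence $\lambda_\Gamma(n)\le\max(n,r)$.

An event $A$ on at most $d$ variables is *null* if $E[A]=0$. By the Cauchy–Schwarz inequality, we then have $E[Af]=0$ for all $f\in\mathcal P_d$. If $A$ is an event on $k\le d$ variables that is not null, we can *condition* on it. The map $f\mapsto E[Af]/E[A]$ is a pseudo-expectation of level $d-k$, and null events on at most $d-k$ variables remain null.

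*Example.* The instance $x_1<x_2,\dots,x_{n-1}<x_n,\ x_n<x_1$ has no pseudo-solution of level 3. By induction on $i\geq 2$, the distribution on $x_1,x_{i-1},x_i$ shows that $[x_1\ge x_i]$ is null. For $i=n$ this contradicts the last constraint.

We can now state the result.

**Theorem 3.** *Let $\Gamma$ be a finite temporal constraint language.*

1. *If CSP$(\Gamma)$ can be solved by Datalog, then $\lambda_\Gamma(n)=O(1)$.*
2. *If CSP$(\Gamma)$ can be expressed in fixed-point logic but cannot be solved by Datalog, then $\lambda_\Gamma(n)=O(n^{1/3})$ and $\lambda_\Gamma(n)=\Omega(n^{1/3}/\log^5n)$.*
3. *Otherwise, $\lambda_\Gamma(n)=\Theta(n)$.*

We use three simple constructions of pseudo-expectations.

*Products.* Let $E$ and $E'$ be linear functionals on $\mathcal P_{2d}$, for two finite sets of values. On pairs of assignments, define $E\otimes E'$ by sending $f(a)f'(a')$ to $E[f]E'[f']$, where $f,f'$ are $S$-functions and $|S|\le 2d$. If $E$ and $E'$ are pseudo-expectations of level $d$, then so is $E\otimes E'$. Indeed, its moment matrix is an entrywise product of two positive semidefinite matrices.

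*Images.* Suppose that a map $a\mapsto a'$ between assignments turns every $f\in\mathcal P_k$ into a function $a\mapsto f(a')$ in $\mathcal P_{ck}$. It then turns pseudo-expectations of level $d$ into pseudo-expectations of level $\lfloor d/c\rfloor$.

*Limits.* Suppose that $d\ge 2r$, and that in a sequence of pseudo-expectations of level $d$ the probability to violate each constraint tends to $0$. The values on events in $\mathcal P_d$ lie in $[0,1]$. So a subsequence converges on $\mathcal P_d$, and the limit gives a pseudo-solution of level $\lfloor d/2\rfloor$.

**Lemma 4.** *Suppose that $\Gamma$ pp-constructs a language $\Gamma'$ that is temporal or has a finite domain. There is a constant $c$ such that the following holds for all large $d$. If an unsatisfiable instance $\Phi$ of CSP$(\Gamma')$ with at most $N$ variables and $N$ constraints has a pseudo-solution of level $d$, then $\lambda_\Gamma(cN)>\lfloor d/c\rfloor$.*

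*Proof.* Replace each variable by $p$ variables, and each constraint by its primitive positive definition, with fresh variables for the quantified ones. The resulting instance $\Phi'$ is unsatisfiable and has $O(N)$ variables.

Fix a homomorphism $h$ from $\Gamma'$ to the structure on $\mathbb Q^p$. For each $R\in\Gamma'$, fix a function $w_R$ that maps every tuple of the arity of $R$ to values for the quantified variables, and that gives correct witnesses for the tuples in $R$. These functions turn an assignment $a$ for $\Phi$ into an assignment $a'$ for $\Phi'$. The value of each new variable depends on a bounded number of old variables, its *parents*. If $\Gamma'$ has a finite domain, the image of the pseudo-solution is a pseudo-solution of $\Phi'$.

If $\Gamma'$ is temporal, colour each increasing $N$-tuple of natural numbers by the weak linear order on all coordinates of all values that $h$ and the $w_R$ take on arguments from this tuple. By Ramsey's theorem there is an infinite monochromatic set $H$. Before forming $a'$, replace $a$ by an assignment into $H$ with the same weak linear order. The order of $a'$ on a set of variables now depends only on the order of $a$ on their parents, and we can again take the image.

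Finally, $\Phi'$ may contain equality constraints. If $x$ and $y$ are joined by a chain of them, then $[x\ne y]$ is null. We can therefore replace each variable by a representative of its class, and still have a pseudo-solution. ∎

Both of our main bounds use the Fejér polynomials. For $N\ge2$, the equation $F_N(\sin^2\theta)=\big(\sin N\theta/(N\sin\theta)\big)^2$ defines a polynomial $F_N$ of degree $N-1$. For $y\in[0,1]$ we have
$$0\le F_N(y)\le\min\Big(1,\frac1{N^2y}\Big),\qquad \min\Big(\frac12,\frac{N^2y}{10}\Big)\le1-F_N(y)\le\frac{N^2y}3.\tag{1}$$
The first two inequalities are clear. For the others, let $0\le\theta\le\pi/2$. Then $1-F_N(\sin^2\theta)$ is the average of $2\sin^2((i-j)\theta)$ over $i,j\in[N]$, and the average of $(i-j)^2$ is $(N^2-1)/6$. The upper bound follows from $|\sin j\theta|\le|j\sin\theta|$. If $N\theta\le\pi/2$, the lower bound follows from $\sin x\ge 2x/\pi$ on $[0,\pi/2]$. Otherwise $N\sin\theta\ge\sqrt2$, and so $F_N\le1/2$.

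## 3 An Upper Bound for ll-, min-, and mi-closed Constraints

In this section $n=|V|\ge2$ and $k=\lceil n^{1/3}\rceil$. The idea is that a polynomial of degree $O(k)$ can concentrate on the $O(k)$ smallest variables. From such a variable one cannot descend for many more than $k$ steps.

Let $K\subseteq V$ be a non-empty set with a fixed enumeration. Every assignment defines a linear order $\prec$ on $K$: we compare the values, and break ties by the enumeration. A *decision tree* adaptively reads variables and learns the weak linear order on the variables read so far. Its leaves are events whose sum is $1$.

**Lemma 5.** *Let $E$ be a pseudo-expectation of level $d$. For each $u\in K$, let $J_u$ be a non-empty set of at most $n$ indices. Suppose that every assignment defines a linear order $\prec_u$ on $J_u$, and that each $[j\prec_ui]$ is an event on at most three variables.*

*Suppose also that for all $u\in K$ and $i\in J_u$ there is a decision tree that reads at most $ck$ variables and has the following property. Each leaf is null, or exhibits $9k$ distinct objects each of which is a variable $v\prec u$ or an index $j\prec_ui$. Then $d<(c+23)k$.*

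*Proof.* For $1\le N\le n$, let $q_N(x)$ be the positive multiple of $F_k(x/k^3)^2$ with $\sum_{j=0}^{N-1}q_N(j)^2=1$. We claim that
$$\sum_{j=0}^{N-1}j\,q_N(j)^2\le4k.\tag{2}$$
The terms with $j\le k$ contribute at most $k$. If there are further terms, then (1) gives $\sum_{j\le k}F_k(j/k^3)^4\ge k(2/3)^4\ge k/6$. It also gives $\sum_{k<j<N}jF_k(j/k^3)^4\le\sum_{j>k}k^4/j^3\le k^2/2$. So the further terms contribute at most $3k$.

Suppose that $d\ge(c+23)k$. Define
$$\rho_u=\sum_{v\in K}[v\prec u],\qquad\rho_{u,i}=\sum_{j\in J_u}[j\prec_ui],\qquad Q_{u,i}=q_{|K|}(\rho_u)\,q_{|J_u|}(\rho_{u,i})\in\mathcal P_{10k}.$$
Under every assignment, the ranks $\rho_u$ run through $0,\dots,|K|-1$. Likewise, for each $u$ the ranks $\rho_{u,i}$ run through $0,\dots,|J_u|-1$. Summing first over $i$ and then over $u$, and using (2), we obtain
$$\sum_{u,i}E[Q_{u,i}^2]=1,\qquad\sum_{u,i}E\big[Q_{u,i}^2(\rho_u+\rho_{u,i})\big]\le8k.\tag{3}$$

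Let $A$ be a leaf of the tree for $(u,i)$. If $A$ is null, then $E[A\,Q_{u,i}^2(\rho_u+\rho_{u,i}-9k)]=0$. Otherwise $A$ implies $9k$ of the summands of $\rho_u+\rho_{u,i}$. So $A(\rho_u+\rho_{u,i}-9k)$ is a sum of events $B$ on at most $ck+3$ variables, and $E[BQ_{u,i}^2]=E[(BQ_{u,i})^2]\ge0$ for each of them. Summing over all leaves gives $E[Q_{u,i}^2(\rho_u+\rho_{u,i}-9k)]\ge0$, which contradicts (3). ∎

**Corollary 6.** *Suppose that every $u\in K$ has a set $N(u)\subseteq K$ of size at most $r$ such that the event "no $v\in N(u)$ satisfies $v\prec u$" is null. Then $d<(9r+24)k$.*

*Proof.* Let each $J_u$ have one element. The tree reads $u$ and $N(u)$, moves to some $v\prec u$ in $N(u)$, and repeats this $9k$ times. If it cannot move, it is at a null leaf. ∎

**Proposition 7.** *If $\Gamma$ is preserved by ll, then $\lambda_\Gamma(n)=O(n^{1/3})$.*

*Proof.* Let $E$ be a pseudo-solution of level $d\ge 3r$ of an unsatisfiable instance. Write the constraints as ll-Horn clauses. Define $x\sim y$ if $[x\ne y]$ is null. This is an equivalence relation.

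Call a clause *live* if $x_i\sim y_i$ for all its premises, unless it is of the second type and $z_0\sim\dots\sim z_l$. The conclusion of a live clause holds with probability 1.

We list the classes of $\sim$ greedily. A class may be listed if each live clause with $z_0$ in this class has some $z_j$ in a class that is already listed. If all classes are listed, then mapping each variable to the position of its class satisfies all clauses. So some classes remain. Choose a representative for each of them.

For each representative $u$ there is a live clause with $z_0\sim u$ whose variables $z_j$ all lie in remaining classes. Substitute representatives in its conclusion. We get a formula $\psi_u$ that holds with probability 1. Let $N(u)$ be the set of representatives of $z_1,\dots,z_l$. In the graph with edges from $u$ to $N(u)$, let $K$ be a strongly connected component without outgoing edges, and fix $x\in K$.

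The event "$x>v$ for some $v\in N(x)$" is not null. This is clear if $\psi_x$ is of the first type. For the second type it holds because the variables of $\psi_x$ are not all equivalent. Condition on this event, and enumerate $K$ by increasing distance to $x$.

Let $u\in K\setminus\{x\}$. Then $\psi_u$ implies that some $v\in N(u)$ is smaller than $u$, or that all of them are equal to $u$. In the latter case one of them is closer to $x$ than $u$ is. In both cases some $v\in N(u)$ satisfies $v\prec u$. Corollary 6 now gives $d=O(k)$. ∎

For $\min$ and mi we use the free sets of [7]. Let $K\subseteq V$, and let $\phi$ be a constraint such that $V(\phi)$ meets $K$. The *min-set* of an assignment that satisfies $\phi$ consists of those variables of $V(\phi)\cap K$ whose value is minimal within $V(\phi)\cap K$. Let $\mathcal M(\phi)$ be the family of these min-sets. A non-empty set $S\subseteq K$ is *free in $K$* if $S\cap V(\phi)\in\mathcal M(\phi)$ whenever $S$ meets $V(\phi)$. The next lemma is essentially from [7], and we include its short proof.

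**Lemma 8.** *Let $\Gamma$ be preserved by $f\in\{\min,\mathrm{mi}\}$. The families $\mathcal M(\phi)$ are closed under unions if $f=\min$, and under non-empty intersections if $f=\mathrm{mi}$. If $\Phi$ is unsatisfiable, then some non-empty $K\subseteq V$ has no free subset.*

*Proof.* For the first statement, translate two satisfying assignments so that their minimum on $V(\phi)\cap K$ is $0$, and apply $f$.

Now suppose that every non-empty $K$ has a free subset. Partition $V$ into $S_1,S_2,\dots$, where $S_i$ is free in $K_i=V\setminus(S_1\cup\dots\cup S_{i-1})$. We show that giving the value $i$ to the variables in $S_i$ satisfies every constraint $\phi$.

By induction, let $t$ satisfy $\phi$, order $V(\phi)\setminus K_i$ as desired, and place this set below $V(\phi)\cap K_i$. If $S_i$ misses $V(\phi)$, then $t$ also works for $i+1$. Otherwise, let $t'$ satisfy $\phi$ and have the min-set $S_i\cap V(\phi)$ with respect to $K_i$. After applying automorphisms of $(\mathbb Q,<)$, all values of $t'$ on $V(\phi)$ lie above those of $t$ on $V(\phi)\setminus K_i$ and below those of $t$ on $V(\phi)\cap K_i$. Then $f(t,t')$ works for $i+1$. ∎

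**Proposition 9.** *If $\Gamma$ is preserved by $\min$ or by mi, then $\lambda_\Gamma(n)=O(n^{1/3})$.*

*Proof.* Consider a pseudo-solution of an unsatisfiable instance, and let $K$ be a non-empty set without a free subset.

First suppose that $\Gamma$ is preserved by $\min$. Start with $S=K$. While $S\ne\emptyset$, choose a constraint $\phi$ showing that $S$ is not free. By closure under unions, some $u\in S\cap V(\phi)$ lies in no member of $\mathcal M(\phi)$ that is contained in $S$. Set $N(u)=V(\phi)\cap K$, and delete $u$ from $S$. Enumerate $K$ in the order of deletion. If $\phi$ holds, then its min-set omits $u$ or contains a variable that was deleted earlier. So some $v\in N(u)$ satisfies $v\prec u$, and Corollary 6 applies.

Now suppose that $\Gamma$ is preserved by mi. For each $u\in K$ we construct distinct variables $u=w_1,\dots,w_l$ of $K$ and constraints $\phi_1,\dots,\phi_l$. Given $w_1,\dots,w_i$, choose $\phi_i$ such that $B_i=\{w_1,\dots,w_i\}\cap V(\phi_i)$ is non-empty and not in $\mathcal M(\phi_i)$. If no member of $\mathcal M(\phi_i)$ contains $B_i$, stop with $l=i$. Otherwise there is a least such member, and we choose $w_{i+1}$ in it but outside $B_i$. The construction has the following property.

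> $(*)$ Suppose that $\phi_i$ holds, that all variables of $B_i$ have the value of $u$, and that no variable of $V(\phi_i)\cap K$ is smaller than $u$. Then $i<l$, and $w_{i+1}$ has the value of $u$.

Let $J_u=[l]$. Call an index $i$ *bad* if $i=l$ or if the values of $w_{i+1}$ and $u$ differ. The order $\prec_u$ lists first the bad indices and then the others, each in increasing order.

We describe the tree for $(u,i)$. It stops at a null leaf whenever it reads a violated constraint. If $i$ is not bad, it first moves to $l\prec_ui$. At a bad index $j$ it reads $V(\phi_j)$. If some variable of $B_j$ differs from $u$, this yields a bad index $j'<j$, and the tree moves to $j'$. Otherwise, $(*)$ yields a variable $v\in K$ that is smaller than $u$.

From then on, the tree reads the constraints $\phi_1,\phi_2,\dots$ that were constructed for $v$. By $(*)$, each of them either shows that the next variable in the sequence for $v$ has the value of $v$, or contains a variable of $K$ that is smaller than $v$. In the second case the tree continues in the same way with this smaller variable.

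Every step exhibits a new index $j\prec_ui$ or a new variable that is smaller than $u$. We stop after $9k$ steps and apply Lemma 5. ∎

Reversing the order of $\mathbb Q$ gives the same bounds for the dual operations.

## 4 A Lower Bound for AND/OR Precedence Constraints

In this section we prove the following theorem.

**Theorem 10.** *For every sufficiently large power of two $d$, there is an unsatisfiable set of $O(d^3\log^{15}d)$ constraints of the form $x>y\vee x>z\vee x>w$ that has a pseudo-solution of level $d/2$.*

We first explain the idea. The instance is a long network whose outputs are fed back to its inputs. The pseudo-solution consists of *generations* of paths through the network, where later generations have smaller values. If $\mu$ outputs are demanded from one generation, it in turn demands a random number $m$ of outputs from the next. These supply $Tm$ of its inputs, for a parameter $T$, so that $Tm-\mu$ paths are unused. The process has to die out, and so $Tm-\mu$ is sometimes negative. The following lemma provides transition probabilities that hide this.

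Throughout the section, $\ell$ is a large integer, $d=2^{\ell-5}$, and $M=4^\ell=16(8d)^2$.

**Lemma 11.** *There are positive integers $T_0\le T=O(\ell^{14})$ and polynomials $p_0,\dots,p_M$ of degree at most $2d$ with the following properties.*

1. *For $\mu\in\{0,\dots,M\}$, the numbers $p_m(\mu)$ form a probability distribution with $p_0(\mu)>0$. Moreover, $p_0(0)=1$.*
2. *Let $\mu\in[M]$. Let $G$ be a polynomial of degree at most $8d$ that is non-negative at all integers in $[\mu/T,M]$. If $\mu>T_0$ or $G(T_0/T)\ge0$, then $\sum_{m=0}^Mp_m(\mu)G(m)\ge0$.*

*Proof.* We begin with a standard estimate [9, 20]. Let $G$ have degree at most $8d$, let $1\le a\le M/2$ be an integer, and let $g_a$ be the maximum of $|G|$ on the integers in $[a,M]$. By Markov's inequality, $\max|G'|\le\frac14\max|G|$ on $[a-1,M]$. Hence $|G|\le2g_a$ and $|G'|\le g_a$ on this interval.

A polynomial of degree $D$ that is bounded by $1$ on $[-1,1]$ is bounded by $\exp(D\sqrt{2\varepsilon})$ at distance $\varepsilon$ from this interval, by comparison with the Chebyshev polynomial. After rescaling $[a,M]$ to $[-1,1]$, we can apply this with $\varepsilon\le4a/M$. We obtain
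$$|G(x)|\le2e^{\sqrt a}g_a\qquad\text{for all }x\in[0,M].\tag{4}$$

Let $b$ be the least integer with $2^b\ge16\ell(2\ell+1)$, and set
$$\kappa=40\cdot4^b=O(\ell^4),\qquad T_0=(20\kappa\ell)^2,\qquad T=4\kappa T_0.$$
The bound on $G'$ for $a=1$ gives $|G(0)-G(T_0/T)|\le g_1/(4\kappa)$. By the Hahn–Banach theorem, there are numbers $c_1,\dots,c_M$ with $\sum_m|c_m|\le1/(4\kappa)$ such that every $G$ of degree at most $8d$ satisfies
$$G(0)=G(T_0/T)+\sum_{m=1}^Mc_mG(m).\tag{5}$$
Choose weights $\omega_1,\dots,\omega_M$ with sum $1$ and $\omega_m\ge\max\big(1/(2M),\,2\kappa|c_m|\big)$.

Next, let $N_j=2^{\ell-b-j}$ and
$$\gamma(x)=\prod_{j=0}^{\ell-b-1}\Big(\frac{1+F_{N_j}(x/M)}2\Big)^{2^j}.$$
This polynomial has degree at most $\ell2^{\ell-b}$. It satisfies $\gamma(0)=1$, and $0<\gamma\le1$ on $[0,M]$. By (1), the $j$-th factor is at most $\exp(-2^j\min(1,x/4^{b+j})/20)$. For $x\le4^b$ we use the factor $j=0$, and for $4^{b+j}<x\le4^{b+j+1}$ we use the factor $j$. This gives
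$$\gamma(x)\le\exp(-\sqrt x/\kappa)\qquad\text{for all }x\in[1,M].\tag{6}$$

Let $\delta(0)=2\ell+1$, and $\delta(m)=2\ell-\lfloor\log_2m\rfloor$ for $m\in[M]$. Define
$$p_0=\gamma^{\delta(0)},\qquad p_m=(1-\gamma)\,\omega_m\gamma^{\delta(m)}\quad(0<m<M),\qquad p_M=1-\sum_{m<M}p_m.$$
The degrees are at most $(2\ell+1)\ell2^{\ell-b}\le2d$. On $[0,M]$ we have $p_M\ge(1-\gamma)\omega_M$, and the first property follows.

For the second property, fix $\mu\in[M]$ and write $\gamma$ for $\gamma(\mu)$. By (6) we have $1-\gamma\ge1/(2\kappa)$, and therefore
$$p_m(\mu)\ge\frac{\omega_m\gamma^{\delta(m)}}{2\kappa}\qquad\text{for all }m\in[M].\tag{7}$$
Suppose that $\mu\le T_0$. Then $G$ is non-negative at $T_0/T$ and at $1,\dots,M$. By (7) we have $p_m(\mu)\ge|c_m|\,p_0(\mu)$, and the claim follows from (5).

Suppose that $\mu>T_0$. Let $a=\lceil2\mu/T\rceil\le M/2$, and choose an integer $m'\in[a,M]$ with $G(m')=g_a$. Only the terms with $m<\mu/T$ can be negative. For these terms $m=0$ or $2m\le m'$, so that $p_m(\mu)\le\gamma^{\delta(m')+1}$. By (4) and (7),
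$$\sum_mp_m(\mu)G(m)\ \ge\ \gamma^{\delta(m')}g_a\Big(\frac1{4\kappa M}-2M\gamma e^{\sqrt a}\Big).$$
Since $T\ge8\kappa^2$, we have $\sqrt a\le1+\sqrt\mu/(2\kappa)$. Then (6) gives $\gamma e^{\sqrt a}\le e^{1-\sqrt\mu/(2\kappa)}\le e^{1-10\ell}$. For large $\ell$ this is less than $1/(8\kappa M^2)$, and the sum is non-negative. ∎

We now define the instance. Let $W$ be the least power of two with $W\ge(T+1)M$. The *Beneš network* has $2\log_2W+1$ layers of $W$ nodes each, and every node outside the first layer has two *predecessors* in the previous layer. For every permutation $\pi$ of $[W]$, it contains $W$ node-disjoint paths that connect each input $i$ to the output $\pi(i)$; see [14]. We fix such a system of paths for each $\pi$. Note that it covers all nodes.

Concatenate $L=8d+2$ copies of this network, called *blocks*, by identifying the outputs of each block with the inputs of the next. Number the layers $0,\dots,\Lambda$. Let $a_1,\dots,a_W$ be the inputs and $b_1,\dots,b_W$ the outputs of the whole network. For $i\le TM$ we declare $b_{\lceil i/T\rceil}$ to be the only predecessor of $a_i$. The other inputs have no predecessor. For $J\subseteq[M]$ let $J^*=\{i\in[TM]\mid\lceil i/T\rceil\in J\}$.

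The variables of $\Phi$ are the nodes and one further variable $s$. The constraints are $s>b_1$ and, for each node $x$,
$$x>s\ \vee\bigvee_{y\text{ a predecessor of }x}x>y.$$
With repeated variables, they have the form stated in Theorem 10. Their number is $O(LW\log W)=O(d^3\ell^{15})$. No variable can take the minimal value, so $\Phi$ is unsatisfiable.

We next describe a single generation. We identify a set with its vector of indicator bits, and write $(x)_j=x(x-1)\cdots(x-j+1)$. For $I\subseteq[M]$ and $h\in\mathbb R$, define a linear functional $\mathsf Y_{I,h}$ on the functions of a set $Y\subseteq[W]$ by
$$\mathsf Y_{I,h}\big[[B\subseteq Y]\big]=\big[B\cap[M]\subseteq I\big]\cdot\frac{(h-|I|)_j}{(W-M)_j},\qquad j=|B\setminus[M]|.$$
If $h-|I|\in\{0,\dots,W-M\}$, this is a genuine expectation: $Y$ is the union of $I$ and a uniformly random set of $h-|I|$ elements of $[W]\setminus[M]$. This includes all integers $h$ with $|I|\le h\le TM$. In general, $\mathsf Y_{I,h}$ sends a polynomial in the bits of $Y$ to a polynomial of no larger degree in $h$ and the bits of $I$.

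Similarly, define $\mathsf U_h$ by $\mathsf U_h\big[[B\subseteq Y]\big]=(h)_{|B|}/(W)_{|B|}$. For $h\in\{0,\dots,W\}$ this is the average over all $h$-element subsets of $[W]$. Let $f$ and $f'$ be functions of at most $2d$ bits in total, and let $\pi$ range over all permutations of $[W]$. Then
$$\operatorname{avg}_\pi\mathsf Y_{I,h}\big[f(Y)f'(\pi^{-1}Y)\big]=\mathsf Y_{I,h}[f]\cdot\mathsf U_h[f']\qquad\text{for all }h.\tag{8}$$
Indeed, both sides are polynomials in $h$ of degree at most $2d$, and they agree at the $W-M+1>2d$ values of $h$ where $\mathsf Y_{I,h}$ is a genuine expectation.

**Definition 12.** Let $X\subseteq[W]$ and $I\subseteq[M]$. Let $S$ be a set of at most $2d$ nodes, and let $f$ be a function that depends on which nodes of $S$ are *active*. Choose a block $\beta$ that is disjoint from $S$, called the *cut*. In all other blocks, route independent uniformly random permutations. A node before the cut is active if its path starts at some $a_i$ with $i\in X$. A node after the cut is active if its path ends at some $b_i$ with $i\in Y$. We obtain $\mathsf R_{X,I}[f]$ by averaging $f$ over the permutations and applying $\mathsf Y_{I,|X|}$.

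The set $S$ meets at most $4d$ blocks. So we can place the cut among the first $4d+1$ blocks, the *first half*, and also among the remaining blocks, the *second half*.

**Lemma 13.**

1. *$\mathsf R_{X,I}[f]$ does not depend on the cut. Hence $\mathsf R_{X,I}$ is a linear functional on $\mathcal P_{2d}$, for assignments with values in $\{0,1\}$.*
2. *$\mathsf R_{X,I}[f]$ is a polynomial of degree at most $|S|$ in the bits of $X$ and $I$.*
3. *If $|I|\le|X|\le TM$, then $\mathsf R_{X,I}$ is the expectation in the following experiment. Draw $Y$ according to $\mathsf Y_{I,|X|}$. Draw permutations for all $L$ blocks uniformly, subject to the condition that their composition maps $X$ onto $Y$. Activate the paths that start in $X$.*

*Proof.* Let $\beta<\beta'$ be two possible cuts, and fix the permutations of all other blocks. The nodes before $\beta$ and after $\beta'$ are treated in the same way for both cuts. With the cut $\beta'$, the nodes in between read bits of a uniformly random image of $X$, so their bits are distributed according to $\mathsf U_{|X|}$. With the cut $\beta$, they read bits of a uniformly random preimage of $Y$. By (8), this gives the same result.

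The second statement holds because, for fixed permutations, each node reads one bit of $X$ or of $Y$.

For the third statement, fix $Y$ and the permutations of any $L-1$ blocks. The number of admissible permutations for the remaining block is always $|X|!\,(W-|X|)!$. So any $L-1$ of the permutations are uniform, independent of each other, and independent of $Y$. ∎

We now combine the generations. For $I\subseteq[M]$ we define functionals $E^g_I$ on sequences $(A_0,\dots,A_g)$ of sets of active nodes, which we view as assignments with values in $\{0,1\}^{g+1}$:
$$E_I^0=\mathsf R_{I,I},\qquad E_I^{g+1}=\sum_{m=0}^Mp_m(|I|)\ \operatorname*{avg}_{J\subseteq[M],\,|J|=m}\ \mathsf R_{J^*,I}\otimes E_J^g.\tag{9}$$
The first factor describes $A_0$, and the second describes the later generations. Clearly $E_I^g[1]=1$, and $E^g_\emptyset$ is concentrated on the sequence of empty sets.

By Lemma 13, for an $S$-function $f$ the value $E_I^g[f]$ is a polynomial of degree at most $2d+|S|$ in the bits of $I$. It is essential that this bound does not depend on $g$. We also use that averaging a polynomial in the bits of $J$ over all $J$ of size $m$ gives a polynomial in $m$ of no larger degree [15].

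**Lemma 14.** *Every $E_I^g$ is a pseudo-expectation of level $d$.*

*Proof.* For $g=0$ this follows from Lemma 13. Assume that it holds for $g$, and consider $E_I^{g+1}$. We may assume that $\mu=|I|\ge1$. Let $F\in\mathcal P_d$, and set
$$G(m)=\operatorname*{avg}_{|J|=m}\,(\mathsf R_{J^*,I}\otimes E_J^g)[F^2].$$
We have to show that $\sum_mp_m(\mu)G(m)\ge0$. The function $G$ is a polynomial of degree at most $2d+4d$. If $Tm\ge\mu$, then both factors are pseudo-expectations, and so $G(m)\ge0$. For $\mu>T_0$ we are done by Lemma 11.

So let $\mu\le T_0$. We replace $G$ by a polynomial $P$ that is also non-negative at $T_0/T$. It is obtained by averaging $F$ over everything except the second half of the first generation.

Write $F$ as a sum of $S_f$-functions $f$ with $|S_f|\le d$. For each $f$ choose a cut in the first half. Let $\sigma$ denote the permutations of the second half. For fixed $\sigma$ and $Y$, we define $\bar f(m,\sigma,Y)$ as follows. Determine $A_0$ on $S_f$ as in Definition 12, with $X=J^*$, and apply $E_J^g$ to the later generations. Then average over the permutations of the first half and over all $J$ of size $m$.

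For fixed $\sigma$, the result is a polynomial in $m$ and the bits of $Y$, of total degree at most $d+3d$. Let $\bar F=\sum_f\bar f$, and
$$P(x)=\operatorname{avg}_\sigma\mathsf Y_{I,Tx}\big[\bar F(x,\sigma,Y)^2\big].$$
This is a polynomial of degree at most $8d$. We prove three claims about it.

*(i) $P$ is non-negative at $T_0/T$ and at $1,\dots,M$.* At these points $Tx$ is an integer between $\mu$ and $TM$. So $\mathsf Y_{I,Tx}$ is a genuine expectation.

*(ii) $P(m)\le G(m)$ for all $m\in[M]$.* Since $Tm\ge\mu$, we can use the experiment from Lemma 13. In this experiment the distribution of $(\sigma,Y)$ is the one in the definition of $P(m)$, for every $J$ of size $m$. Fix $(\sigma,Y)$. Averaging $E^g_J$ over $J$ and over the admissible permutations of the first half gives a convex combination of pseudo-expectations. Its value on $F$ is $\bar F(m,\sigma,Y)$, because the permutations outside any one block of the first half are independent and uniform. By the Cauchy–Schwarz inequality, its value on $F^2$ is at least $\bar F(m,\sigma,Y)^2$. Now average over $(\sigma,Y)$.

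*(iii) $P(0)=G(0)$.* Here $J=\emptyset$, and all later generations are empty. It suffices to compare the contributions of two summands $f,f'$ of $F$. Choose a block $\beta'$ in the second half that is disjoint from $S_f\cup S_{f'}$, and compute $\mathsf R_{\emptyset,I}[ff']$ with the cut $\beta'$. Then the nodes before $\beta'$ are inactive, and the nodes after $\beta'$ read bits of $Y$.

On the other side, $\bar f(0,\sigma,Y)\bar f'(0,\sigma,Y)$ is an average over two independent choices of permutations for the first half. Fix these choices, and fix all of $\sigma$ except the permutation of $\beta'$. In both factors, the nodes before the respective cut are inactive, and the nodes after $\beta'$ read the same bits of $Y$ as above. The remaining nodes read bits of one uniformly random preimage of $Y$. By (8) with $h=0$, we can replace these bits by $0$. So the two contributions are equal.

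The three claims and Lemma 11 give $\sum_mp_m(\mu)G(m)\ge\sum_mp_m(\mu)P(m)\ge0$. ∎

*Proof of Theorem 10.* We turn a sequence $(A_0,\dots,A_g)$ into an assignment for $\Phi$. The variable $s$ gets the value $0$, and nodes that are never active get the value $1$. If a node in layer $j$ is active for the last time in generation $t$, it gets the negative value
$$j-(t+1)(\Lambda+1).$$
The image of $E^g_{\{1\}}$ under this map is a pseudo-expectation of level $d$.

Unfolding (9) shows that $E^g_{\{1\}}$ is a convex combination of products
$$\mathsf R_{I_1^*,I_0}\otimes\dots\otimes\mathsf R_{I_g^*,I_{g-1}}\otimes\mathsf R_{I_g,I_g},\qquad I_0=\{1\}.$$
Here $|I_0|,|I_1|,\dots$ is the Markov chain with transition probabilities $p_m(\mu)$. By Definition 12, each of these products vanishes on each of the following events:

- $b_1\notin A_0$;
- a given node outside layer $0$ is in $A_t$, but none of its predecessors is in $A_t$;
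- a given input is in $A_t$, where $t<g$, but it has no predecessor in $A_{t+1}$.

For the last event, note that $\mathsf R_{X,I}$ gives the activity of $a_i$ the value $[i\in X]$, and the activity of $b_j$ the value $[j\in I]$ for $j\le M$.

The variables of a single constraint have a genuine distribution. Outside the events above, $s>b_1$ holds and every node that is never active is larger than $s$. Every other node is larger than one of its predecessors, unless it is an input in $A_g$. So each constraint is violated with probability at most $\Pr[I_g\ne\emptyset]$. This tends to $0$ as $g\to\infty$, because $p_0(\mu)>0$ for all $\mu$. A limit gives a pseudo-solution of level $d/2$. ∎

## 5 The Classification

It remains to treat $R^{\mathrm{mx}}$. We adapt the construction of Grigoriev [12] and Schoenebeck [22] to homogeneous equations.

**Proposition 15.** *For all large $n$ there is an unsatisfiable instance of CSP$(\{R^{\mathrm{mx}}\})$ with $n$ variables and $O(n)$ constraints that has a pseudo-solution of level $\Omega(n)$.*

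*Proof.* Let $C=10^7$, and impose $R^{\mathrm{mx}}$ on $Cn$ independent uniformly random triples of distinct variables. For a small constant $\eta>0$, the following hold with probability $1-o(1)$.

1. Every set of at least $n/100$ variables contains a triple.
2. For $1\le j<n/100$, every set of $j$ variables meets fewer than $Cj$ triples in two or more variables.
3. For $1\le j\le\eta n$, any $j$ triples cover more than $1.8j$ variables.

Indeed, the three failure probabilities are at most
$$2^n(1-10^{-7})^{Cn},\qquad\sum_j\Big(\frac{en}j\Big)^j\Big(\frac{3ej}n\Big)^{Cj},\qquad\sum_j\binom{Cn}j\binom n{\lfloor1.8j\rfloor}\Big(\frac{1.8j}n\Big)^{3j},$$
where $j$ runs over the respective range. The terms of the last sum are at most $(C'(j/n)^{1/5})^j$ for a constant $C'$. So all three bounds tend to $0$. Fix an instance with these properties.

Suppose that it has a solution, and partition the variables by their values. No class contains a triple, so all classes have fewer than $n/100$ elements. Each of the $Cn$ triples has two variables in one class. But by the second property, summed over all classes, there are fewer than $Cn$ such triples. So the instance is unsatisfiable.

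For a set $\mathcal T$ of triples, let $\partial\mathcal T$ be the set of variables that it covers an odd number of times. The third property gives $|\partial\mathcal T|\ge\max(2,\,0.6|\mathcal T|)$ whenever $1\le|\mathcal T|\le\eta n$. Let $w=\lfloor\eta n/2\rfloor$ and $d=\lfloor w/8\rfloor$. Call a set $S$ of variables *even* if $S=\partial\mathcal T$ for some $\mathcal T$ with $|\mathcal T|\le w$.

For Boolean assignments, let $\chi_S=(-1)^{\sum_{x\in S}x}$. For $|S|\le 2d$, set $E[\chi_S]=1$ if $S$ is even and $E[\chi_S]=0$ otherwise. On sets of size at most $d$, the relation "$S\triangle S'$ is even" is an equivalence relation. To see transitivity, note that $|\mathcal T|\le2w$ and $|\partial\mathcal T|\le2d$ imply $|\mathcal T|\le w$. Hence the moment matrix consists of all-one diagonal blocks, and $E$ is a pseudo-expectation of level $d$.

Under $E$, every triple has an even sum. No singleton is even, so every variable is unbiased, and every triple is $(0,0,0)$ with probability at most $1/2$. Take the product of $g$ copies of $E$. Give each variable the number of the first copy in which it is $1$, or $g+1$ if there is none. Then $R^{\mathrm{mx}}$ holds on a triple unless the triple is $(0,0,0)$ in all copies. This has probability at most $2^{-g}$, and a limit completes the proof. ∎

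*Proof of Theorem 3.* Suppose that CSP$(\Gamma)$ can be solved by Datalog. By [5], there is a $k$ such that Duplicator loses the existential $k$-pebble game on every unsatisfiable instance. A pseudo-solution of level $\max(k,r)$ gives Duplicator a winning strategy: she keeps the weak linear order of the pebbled variables in the support of their distribution. So $\lambda_\Gamma(n)=O(1)$.

Suppose that CSP$(\Gamma)$ can be expressed in fixed-point logic but cannot be solved by Datalog. By Theorem 1, $\Gamma$ is preserved by $\min$, mi, ll, or one of their duals. So Propositions 7 and 9 give the upper bound. Theorem 1 also shows that $\Gamma$ does not pp-construct 1IN3, and therefore pp-constructs $R^{\min}$. The relation in Theorem 10 has the primitive positive definition $\exists v\,\big(R^{\min}(x,y,v)\wedge R^{\min}(v,z,w)\big)$. By Lemma 4, instances of CSP$(\Gamma)$ with $O(d^3\log^{15}d)$ variables can require level $\Omega(d)$, for every large power of two $d$. Since $\lambda_\Gamma$ is monotone, $\lambda_\Gamma(n)=\Omega(n^{1/3}/\log^5n)$.

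In the remaining case, $\Gamma$ pp-constructs $R^{\mathrm{mx}}$ or 1IN3. For $R^{\mathrm{mx}}$ we apply Proposition 15 and Lemma 4. From 1IN3, every Boolean relation has a primitive positive definition [21]. By [12, 22], there are unsatisfiable systems of $O(n)$ ternary linear equations over the two-element field, in $n$ variables, that have pseudo-solutions of level $\Omega(n)$. So Lemma 4 applies again. In both cases $\lambda_\Gamma(n)=\Theta(n)$. ∎

## 6 Conclusion

For finite temporal constraint languages, a constant level of the Lasserre hierarchy solves exactly the problems in Datalog, and a sublinear level solves exactly the problems in fixed-point logic. The second class contains the tractable problems that Bodirsky and Kára showed to be out of reach of local consistency, and all its members outside Datalog have the same exponent $1/3$. These statements measure the strength of a general relaxation. They do not improve the running times of the known combinatorial algorithms.

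We do not know whether the factor $\log^5n$ in the lower bound can be removed. It would also be interesting to know which exponents occur for reducts of other finitely bounded homogeneous structures.
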